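\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\title{\Large A Necessary and Sufficient Condition for Controllability of Ensembles of Formation Systems over Heterogeneous Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an ensemble of formation systems, each made of $N$ agents in $\R^n$, indexed by a compact metric space and driven by common inputs. Each scalar input acts on one directed edge through a weight that depends continuously on the parameter. Weights may vanish, so the information flow digraph may change with the parameter, and it need not be strongly connected. We consider target paths along which every sink component of the digraph is nondegenerate. We prove that the ensemble is approximately path-controllable for these targets if and only if all sinks have at least $n+1$ vertices, a sink shared by two individual systems has different weights in the two, and the weight vectors of the sinks with exactly $n+1$ vertices are linearly independent. Under the first two conditions, we determine exactly which of these targets can be followed. This replaces a sufficient condition of X.~Chen, obtained for one common strongly connected digraph, by a characterization for a larger class of systems. For $N>n+1$, it also settles the case of heterogeneous, right-continuous time-varying digraphs, which Chen left open.
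\end{abstract}

\section{Introduction}

In ensemble control, one signal is broadcast to a family of systems indexed by a parameter $\sigma\in\Sigma$, and each member of the family is asked to follow its own target. This requires the members to respond to the signal in different ways. When each member is a network, the differences may lie in the strengths of the links or in the topology itself. We determine which differences are needed for a class of formation systems.

{\em Ensemble formation system.} Chen~\cite{chen} introduced the model
\begin{equation}\label{eq:chen}
\dot x_{\sigma,i}=\sum_{j:\,ij\in E}\ \sum_{s=1}^r u_{ij,s}(t)\,\theta_s(\sigma)\,(x_{\sigma,j}-x_{\sigma,i}),\qquad 1\le i\le N,
\end{equation}
where $x_{\sigma,i}\in\R^n$, the digraph $G=(V,E)$ is the same for all $\sigma$, and the $\theta_s$ are analytic functions on a compact analytic manifold $\Sigma$. His main result \cite[Theorem~3.1]{chen} assumes that $G$ is strongly connected, that $N>n+1$, that the $\theta_s$ separate points, and that one of them has no zero. It concludes that \eqref{eq:chen} is approximately path-controllable over the nondegenerate configurations. The case of digraphs $G_\sigma(t)$ that vary with both parameter and time is left open in \cite[Remark~2 and Section~6]{chen}.

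We work with a more general model. Let $\Sigma$ be a nonempty compact metric space. There are $m$ {\bf channels}. Channel $\alpha$ consists of an edge $i_\alpha j_\alpha$ with $i_\alpha\ne j_\alpha$, a continuous {\bf weight} $\rho_\alpha:\Sigma\to\R$, and a scalar input $u_\alpha$. Several channels may use the same edge. The dynamics are
\begin{equation}\label{eq:model}
\dot x_{\sigma,i}=\sum_{\alpha:\,i_\alpha=i}u_\alpha(t)\,\rho_\alpha(\sigma)\,(x_{\sigma,j_\alpha}-x_{\sigma,i}),\qquad 1\le i\le N .
\end{equation}
The digraph $G_\sigma$ of system-$\sigma$ consists of the edges $i_\alpha j_\alpha$ with $\rho_\alpha(\sigma)\neq0$. Model \eqref{eq:chen} is the case in which every edge of $G$ carries the same list of weights.

{\em Outline of contribution.} Theorem~\ref{thm:main} characterizes approximate path-controllability of \eqref{eq:model}, for targets that are nondegenerate on every sink of $G_\sigma$. The condition involves only the sinks, and the other agents need no diversity of their own. We also obtain the following results.
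\begin{itemize}
\item If the sinks have at least $n+1$ vertices and are distinguished by their weights, then the only obstruction to following such a target is a linear law for the logarithmic volumes of the sinks with $n+1$ vertices (Theorem~\ref{thm:track}). This covers the case $N=n+1$, which is excluded in~\cite{chen}.
\item For $N>n+1$ and nondegenerate targets, the least possible number of inputs in \eqref{eq:model} is $\max\{N,e(\Sigma)\}$. Here $e(\Sigma)$, assumed finite, is the least dimension of a Euclidean space in which $\Sigma$ embeds. Model \eqref{eq:chen} needs at least $N e(\Sigma)$ inputs (Corollary~\ref{cor:Q}).
\item For $N>n+1$ and nondegenerate targets, we give a necessary and sufficient condition when $G$ in \eqref{eq:chen} is replaced by a right-continuous family $G_\sigma(t)$. The dependence of the digraph on $\sigma$ is arbitrary (Corollary~\ref{cor:tv}).
\item If $\Sigma$ is a smooth manifold and all nondegenerate targets can be followed, then all targets with a nondegenerate start can be followed exactly when $N>n+1+\dim\Sigma$ (Corollary~\ref{cor:P}).
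\end{itemize}

Two difficulties are new. First, in \eqref{eq:chen} a commutator of given length comes with every monomial of that degree in the $\theta_s$. In \eqref{eq:model} each weight is tied to one edge, so it must be transported through the graph. Second, the sinks can jump as $\sigma$ varies, and the Lie algebra of system-$\sigma$ can change dimension.

{\em Literature review.} Chen, Belabbas and Ba\c{s}ar~\cite{cbb} treated a single formation over a weakly connected digraph. The role of the sinks, and the requirement that they be nondegenerate, come from their work. The use of Lie brackets together with polynomial approximation goes back to Li and Khaneja~\cite{lk}. It was developed for control-linear ensembles in~\cite{abs} and for distinguished ensembles in~\cite{chen2}, where again all vector fields carry the same list of weights. Zhang and Li~\cite{zl} allow one parameter for each input. They show that individual controllability implies ensemble controllability for a class of bilinear systems on $\mathrm{SO}(n)$ and other Lie groups. Their parameters are strictly positive, so all members have the same Lie algebra. We borrow two further tools: Lie extension~\cite{sl}, and the identity satisfied by extremal elements of a Lie algebra~\cite{csuw}.

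{\em Organization of the paper.} Section~\ref{sec:def} fixes notation. Section~\ref{sec:main} states the theorems and derives the corollaries. Section~\ref{sec:lie} computes weighted commutators, and Section~\ref{sec:analysis} uses them to prove the theorems.

\section{Definitions and notations}\label{sec:def}

{\em 1. Directed graphs.} All digraphs have vertex set $V=\{1,\dots,N\}$, and $ij$ is the edge with tail $i$ and head $j$. A nonempty set $C\subseteq V$ is {\bf absorbing} if no edge leaves it. A {\bf sink} is a minimal absorbing set, or equivalently an absorbing set that induces a strongly connected subgraph. Whether $C$ is a sink depends only on the edges with tail in $C$. Distinct sinks are disjoint, and every vertex has a path to a sink.

For a set $K$ of channels, $G(K)$ is the digraph with edges $i_\alpha j_\alpha$, $\alpha\in K$. Thus $G_\sigma=G(K(\sigma))$, where $K(\sigma):=\{\alpha\mid\rho_\alpha(\sigma)\ne0\}$.

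{\em 2. Configurations.} Let $n\geq1$ and $P:=\R^{N\times n}$. The rows of $X\in P$ are the positions of the agents, and $X_C$ is the submatrix of rows indexed by $C$. We write $\1$ for a vector of ones. We call $X$ {\bf nondegenerate on} $C$ if $[\1,X_C]$ has rank $n+1$. Let $Q$ be the set of $X$ that are nondegenerate on $V$. Let $Q(G)$ be the set of $X$ that are nondegenerate on every sink of $G$, and hence on every absorbing set. If $|C|=n+1$ and $X$ is nondegenerate on $C$, put
\[
\vol_C(X):=\bigl|\det[\1,X_C]\bigr|,\qquad
\tau_C(X,Y):=\tr\bigl([0,Y_C]\,[\1,X_C]^{-1}\bigr).
\]
Then $\tau_C(X,Y)$ is the derivative of $\log\vol_C$ at $X$ in the direction $Y$.

{\em 3. Lie algebras.} Let $e_1,\dots,e_N$ be the standard basis of $\R^N$, and let $A_{ij}:=e_i(e_j-e_i)^\top$. Let $\A^*_C$ be the Lie algebra of $N\times N$ matrices that are supported on $C\times C$ and have zero row sums and zero trace. Let $\R^C_0$ be the space of $w\in\R^N$ supported on $C$ with $w^\top\1=0$.

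The functions $B_\alpha:=\rho_\alpha A_{i_\alpha j_\alpha}$ lie in the Banach algebra $C(\Sigma,\R^{N\times N})$ with the supremum norm. Let $L$ be the Lie algebra that they generate, and $\bar L$ its closure. Let $\fL$ be the closure of $[L,L]$. It is an ideal of $\bar L$.

{\em 4. Control system.} In matrix form, \eqref{eq:model} reads
\begin{equation}\label{eq:sys}
\dot X_\sigma(t)=\sum_{\alpha=1}^m u_\alpha(t)B_\alpha(\sigma)X_\sigma(t),\qquad\sigma\in\Sigma .
\end{equation}
Inputs are integrable. Those that we construct are piecewise constant. A {\bf path} is a continuous map $\hat X:[0,T]\times\Sigma\to P$, where $T>0$. It is {\bf trackable} if, for each $\epsilon>0$, there is an input for which the solution with $X_\sigma(0)=\hat X_\sigma(0)$ satisfies $\|X_\sigma(t)-\hat X_\sigma(t)\|<\epsilon$ for all $(t,\sigma)$.

\section{Controllability of formation systems}\label{sec:main}

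\subsection{Constraints on a single formation system}

Write $\rho=(\rho_1,\dots,\rho_m)$. For $C\subseteq V$, the {\bf signature} $\rho^C(\sigma)\in\R^m$ is obtained from $\rho(\sigma)$ by setting to zero the entries with $i_\alpha\notin C$.

\begin{lemma}\label{lem:inv}
Let $C$ be absorbing in $G_\sigma$, and fix an input $u$. Then $X_{\sigma,C}(t)=\Phi(t)X_{\sigma,C}(0)$, where $\Phi(t)$ depends on $\sigma$ only through $\rho^C(\sigma)$ and satisfies
\[
\Phi(t)\1=\1,\qquad \det\Phi(t)=\exp\Bigl(-\int_0^t\langle u(s),\rho^C(\sigma)\rangle\,ds\Bigr).
\]
In particular, the affine hull of the agents in $C$ does not change with time.
\end{lemma}

\begin{proof}
The rows in $C$ obey a linear equation whose matrix is the $C\times C$ block of $\sum u_\alpha B_\alpha(\sigma)$. This block annihilates $\1$ and has trace $-\langle u,\rho^C(\sigma)\rangle$. Apply Liouville's formula.
\end{proof}

So system-$\sigma$ can neither enter nor leave $Q(G_\sigma)$. A single system over a weakly connected digraph $G$ is approximately path-controllable over $Q(G)$ if all sinks have more than $n+1$ vertices \cite[Theorem~1]{cbb}.

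\subsection{Controllability of an ensemble formation system}

\begin{definition}
A path $\hat X$ is {\bf admissible} if $\hat X_\sigma(t)\in Q(G_\sigma)$ for all $(t,\sigma)$. System \eqref{eq:sys} is {\bf approximately ensemble path-controllable} if admissible paths exist and all of them are trackable. For $N>n$, we call it {\bf path-controllable over $Q$} if all paths with values in $Q$ are trackable.
\end{definition}

\begin{remark}\label{rmk:open}
For each $C$, the pairs $(\sigma,X)$ such that $C$ is absorbing in $G_\sigma$ and $X$ is degenerate on $C$ form a closed set. By compactness, any path close enough to an admissible path is admissible. In particular, a small continuous error in the initial state, which the definition in~\cite{chen} permits, is handled by adding that error to the target.
\end{remark}

A {\bf simplex sink} is a pair $(\sigma,C)$ where $C$ is a sink of $G_\sigma$ with exactly $n+1$ vertices. Our main result is the following.

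\begin{theorem}\label{thm:main}
System \eqref{eq:sys} is approximately ensemble path-controllable if and only if the following three conditions hold:
\begin{enumerate}
\item[\rm(a)] Every sink of every $G_\sigma$ has at least $n+1$ vertices.
\item[\rm(b)] If $\sigma\ne\sigma'$ and $C$ is a sink of both $G_\sigma$ and $G_{\sigma'}$, then $\rho^C(\sigma)\ne\rho^C(\sigma')$.
\item[\rm(c)] The family of signatures $\rho^C(\sigma)$, indexed by the simplex sinks, is linearly independent.
\end{enumerate}
\end{theorem}

When only (c) fails, we can say exactly what is lost.

\begin{theorem}\label{thm:track}
Assume {\rm(a)} and {\rm(b)}. An admissible path $\hat X$ is trackable if and only if, for each $t$, there is a vector $U(t)\in\R^m$ such that
\begin{equation}\label{eq:law}
\log\frac{\vol_C(\hat X_\sigma(t))}{\vol_C(\hat X_\sigma(0))}=-\langle U(t),\rho^C(\sigma)\rangle
\quad\text{for all simplex sinks }(\sigma,C).
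\end{equation}
\end{theorem}

\begin{example}
Let $\Sigma=[0,1]$. Split $V$ into two directed cycles $C_1$ and $C_2$, each with at least $n+1$ vertices, and give every cycle edge one channel of weight $1$. Add a channel from $C_1$ to $C_2$ of weight $\sigma$, and one from $C_2$ to $C_1$ of weight $1-\sigma$. The unique sink is $C_1$ for $\sigma=0$, it is $V$ for $0<\sigma<1$, and it is $C_2$ for $\sigma=1$. Conditions (a)--(c) hold.
\end{example}

We now derive three corollaries. The first contains the main theorem of~\cite{chen}.

\begin{corollary}\label{cor:Q}
Let $N>n$. System \eqref{eq:sys} is path-controllable over $Q$ if and only if every $G_\sigma$ is strongly connected, $\rho$ is injective, and, in case $N=n+1$, the vectors $\rho(\sigma)$ are linearly independent. Consequently, for $N>n+1$:
\begin{enumerate}
\item System \eqref{eq:chen}, with continuous $\theta_s$, is path-controllable over $Q$ if and only if $G$ is strongly connected and the $\theta_s$ separate points and have no common zero.
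\item If $e(\Sigma)<\infty$, the least $m$ for which some choice of channels makes \eqref{eq:sys} path-controllable over $Q$ is $\max\{N,e(\Sigma)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Consider the translations
\begin{equation}\label{eq:transl}
\hat X_\sigma(t)=X^0+t\,\varphi(\sigma)\,\1b^\top,\qquad X^0\in Q,\quad b\in\R^n\setminus\{0\},\quad\varphi\in C(\Sigma,\R).
\end{equation}
Suppose that some $G_\sigma$ has a sink $C\ne V$. Choose $X^0\in Q$ with the agents of $C$ in a hyperplane, $b$ normal to this hyperplane, and $\varphi=1$. By Lemma~\ref{lem:inv}, the path \eqref{eq:transl} is not trackable. Likewise, if $\rho(\sigma)=\rho(\sigma')$ and $\varphi(\sigma)\ne\varphi(\sigma')$, then \eqref{eq:transl} is not trackable. If all $G_\sigma$ are strongly connected, then $Q(G_\sigma)=Q$ and Theorem~\ref{thm:main} applies. This proves the equivalence, and item~1 is a special case.

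For item~2, strong connectivity forces $m\ge N$, and injectivity forces $m\ge e(\Sigma)$. Conversely, for $m=\max\{N,e(\Sigma)\}$, let $\rho$ embed $\Sigma$ in the open positive orthant of $\R^m$. Place $N$ channels along a directed cycle through $V$, and place the others anywhere.
\end{proof}

Next, replace $G$ in \eqref{eq:chen} by a family $G_\sigma(t)$, and let $\theta=(\theta_1,\dots,\theta_r)$ be continuous. Following~\cite{chen}, the family is {\bf right-continuous} if for each $t$ there is a $\delta>0$ such that $G_\sigma(t')=G_\sigma(t)$ for all $\sigma$ and all $t'\in[t,t+\delta)$. We assume no regularity in $\sigma$ and no bound on the number of switches. For a digraph $H$, let $\Sigma(t,H)$ be the closure of $\{\sigma\mid G_\sigma(t)=H\}$.

\begin{corollary}\label{cor:tv}
Let $N>n+1$, and let $G_\sigma(t)$ be right-continuous. The resulting system is path-controllable over $Q$ on every time interval $[t_0,t_1]$ if and only if, whenever $\Sigma(t,H)\ne\emptyset$, the digraph $H$ is strongly connected and $\theta$ is injective and nowhere zero on $\Sigma(t,H)$.

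In particular, if $\theta$ satisfies the hypotheses of~\cite{chen}, it is necessary and sufficient that every $G_\sigma(t)$ be strongly connected.
\end{corollary}

\begin{proof}
{\em Necessity.} Take an interval starting at $t$ on which the family is constant. Consider \eqref{eq:chen} with the fixed digraph $H$ over $\Sigma(t,H)$. Its trajectories are continuous in $\sigma$, and they agree with those of the given system on a dense subset. It can therefore track the restriction of each $Q$-valued path on $\Sigma$. By the Tietze theorem, these restrictions include all paths \eqref{eq:transl}. The two obstructions in the previous proof now give the stated conditions. (At a zero of $\theta$, the associated digraph has no edges.)

{\em Sufficiency.} First let the family be constant in time. Let $\tilde\Sigma$ be the disjoint union of the finitely many compact sets $\Sigma(t_0,H)$. On the piece indexed by $H$, give channel $(ij,s)$ the weight $\theta_s$ if $ij$ is an edge of $H$, and the weight $0$ otherwise. These weights are continuous on $\tilde\Sigma$, and the associated digraph on that piece is $H$. They determine $H$ and $\theta(\sigma)$, and hence the point of $\tilde\Sigma$. Corollary~\ref{cor:Q} applies to the target pulled back to $\tilde\Sigma$, and the original ensemble is a subfamily of this one.

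In general, split $[t_0,t_1]$ into $p$ intervals on each of which the target varies by less than $\epsilon/2$. Each interval has an initial subinterval on which the family is constant. Compress the corresponding part of the target into that subinterval, and use the zero input on the rest of the interval. Choose the inputs in the order $k=p,p-1,\dots,1$. The $k$th input tracks the $k$th compressed part, from its exact initial value, with error less than $\epsilon/(2p\Lambda_{k+1}\cdots\Lambda_p)$. Here $\Lambda_l\ge1$ bounds the transition matrices of the $l$th input, uniformly in time and in $\sigma$. By linearity, the accumulated error is less than $\epsilon/2$. The compression of time adds less than $\epsilon/2$.
\end{proof}

The last corollary concerns targets that are allowed to become degenerate.

\begin{corollary}\label{cor:P}
Let $\Sigma$ be a compact smooth manifold of dimension $d$, and let \eqref{eq:sys} be path-controllable over $Q$. Then all paths with $\hat X_\sigma(0)\in Q$ for every $\sigma$ are trackable if and only if $N>n+1+d$.
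\end{corollary}

\begin{proof}
Let $D(X)\in\R^{(N-1)\times n}$ have rows $(x_i-x_N)^\top$, and put $c:=N-n$. The set $P\setminus Q$ is defined by $\operatorname{rank}D(X)<n$. It is thus a finite union of submanifolds of codimension at least $c$.

Suppose that $c>d+1$. Approximate $\hat X$ by a smooth path $X'$. The matrices $Z-X'_\sigma(t)$, with $Z\notin Q$ and $(t,\sigma)$ arbitrary, form a null set by a dimension count. So $X'+M$ takes values in $Q$ for some arbitrarily small constant matrix $M$. If the approximation is close, the segment from $\hat X(0)$ to $X'(0)+M$ also lies in $Q$. Traverse this segment quickly, and then follow $X'+M$. This gives a trackable path that starts at $\hat X(0)$ and is as close to $\hat X$ as we wish.

Suppose that $c\le d+1$. Embed the closed unit ball of $\R^c$ in $(0,T)\times\Sigma$. By the Tietze theorem, there is a path $\hat X$ that equals a fixed element of $Q$ at $t=0$ and satisfies
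\[
D(\hat X)=\begin{bmatrix}I_{n-1}&0\\0&y\end{bmatrix}
\]
at each point $y$ of the ball. Let $X$ be a path sufficiently close to $\hat X$. The Schur complement $g(y)\in\R^c$ of the upper left block of $D(X)$ satisfies $\|g(y)-y\|\le1$. Brouwer's theorem, applied to $y\mapsto y-g(y)$, gives a zero of $g$. Hence $X$ leaves $Q$. By Lemma~\ref{lem:inv}, it is not a trajectory starting at $\hat X(0)$.
\end{proof}

{\em Sketch of proof.} The necessity parts of both theorems follow from Lemma~\ref{lem:inv}. Sufficiency has two components.
\begin{itemize}
\item {\em Weighted commutators.} For a sink $C$, we show that $\fL$ contains $\A_C^*$ multiplied by a fixed monomial and by an arbitrary polynomial in the signature of $C$. A similar statement holds for the agents outside the sinks (Theorem~\ref{thm:lie}).
\item {\em Exact lifting of velocities.} We write the velocity of a smoothed target as $A(t)X(t)$ with $A(t)\in\bar L$, by induction on the number of nonzero weights (Proposition~\ref{prop:lift}). We solve this equation exactly because an approximate solution with large $A(t)$ would give no bound on the error of the trajectory.
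\end{itemize}

\section{Stochastic Lie algebra and weighted commutators}\label{sec:lie}

In this section, $K$ is a set of channels and $C$ is a sink of $G(K)$ with $|C|\ge2$. Let $J_C$ be the set of {\em all} channels with tail in $C$. It may contain channels outside $K$, including channels that leave $C$. A {\bf $K$-monomial} is a nonempty product of weights $\rho_\alpha$ with $\alpha\in K\cap J_C$, repetitions allowed.

\begin{theorem}\label{thm:lie}
There is a $K$-monomial $\pi_C$ with the following properties.
\begin{enumerate}
\item We have $\pi_C\,q\,M\in\fL$ for all $M\in\A_C^*$ and all polynomials $q$ in the weights indexed by $J_C$.
\item Let $i\notin C$, and let $\alpha_1,\dots,\alpha_p\in K$ be channels along a directed path from $i$ that meets $C$ only at its last vertex. Then
\[
\pi_C\,\rho_{\alpha_1}\cdots\rho_{\alpha_p}\,q\;e_iw^\top\in\fL
\]
for all $w\in\R_0^C$ and all polynomials $q$ in the weights indexed by $J_C\cup\{\alpha_1,\dots,\alpha_p\}$.
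\end{enumerate}
\end{theorem}

\subsection{Shear matrices}

For distinct $i,j,k$, define the {\bf shear} $S^i_{jk}:=e_i(e_k-e_j)^\top$. Matrix multiplication gives the following relations, as in~\cite{cbb,chen}, where different letters denote different vertices:
\begin{equation}\label{eq:gen}
S^i_{jk}=[A_{ik},A_{ij}]=[A_{ij},A_{jk}]=[S^i_{hj},A_{jk}].
\end{equation}
Moreover, $[A_{il},e_iw^\top]=-e_iw^\top$ whenever $l\ne i$ and $w_i=0$. Hence, for a continuous function $f$,
\begin{equation}\label{eq:mult}
f\,e_iw^\top\in\fL,\quad w_i=0,\quad i_\alpha=i\qquad\Longrightarrow\qquad\rho_\alpha f\,e_iw^\top\in\fL .
\end{equation}
Finally, let $Z=vw^\top$ with $w^\top v=0$. Then $Z^2=0$ and $ZYZ=\tr(ZY)Z$ for every matrix $Y$. So $Z$ is extremal in the sense of~\cite{csuw}:
\begin{equation}\label{eq:extremal}
[Z,[Z,Y]]=-2\tr(ZY)\,Z .
\end{equation}

\begin{lemma}\label{lem:shears}
Let $|C|\ge3$. For each $i\in C$ there is a nonempty set $\cT_i$ of shears $S^i_{jk}$, with $j,k\in C$, such that the union $\cT$ of these sets has the following properties.
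\begin{enumerate}
\item For each $S\in\cT$, there is a $K$-monomial $\pi_S$ with $\pi_SS\in\fL$.
\item The elements of $\cT$ and their pairwise commutators span $\A^*_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the subgraph of $G(K)$ induced by $C$, choose a spanning tree directed away from $i$. Let $\cT_i$ consist of the $S^i_{jk}$ such that either $j$ and $k$ are distinct children of $i$, or $jk$ is a tree edge with $j\ne i$. By \eqref{eq:gen} and induction on depth, each of these is an iterated commutator of matrices of tree edges. This proves item~1.

The pairs $\{j,k\}$ just used form a connected graph on $C\setminus\{i\}$. Hence $\cT_i$ spans $\{e_iw^\top\mid w\in\R_0^C,\ w_i=0\}$, and $\cT$ spans the matrices in $\A^*_C$ with zero diagonal. The diagonals of the commutators $[S^i_{jk},S^j_{ik}]=A_{jk}-A_{ik}$ span $\R_0^C$. This proves item~2.
\end{proof}

\begin{remark}
The shears that come from two edges with a common tail are needed here. For the digraph $1\rightleftarrows2\rightleftarrows3$, the traceless members of the set $S_G^*$ of \cite[Section~4]{chen} span only four of the five dimensions of $\A^*_V$. We therefore do not use that set.
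\end{remark}

The next lemma moves a coefficient from one shear to another at a fixed cost.

\begin{lemma}\label{lem:transfer}
Let $|C|\ge3$ and $S,S'\in\cT$. There is a $K$-monomial $\pi$ such that $fS\in\fL$ implies $\pi fS'\in\fL$, for every continuous $f$.
\end{lemma}

\begin{proof}
The action on $\R^C/\R\1$ maps $\A_C^*$ onto the simple Lie algebra $\mathfrak{sl}_{|C|-1}(\R)$. This map preserves $\tr(MM')$, and it sends shears to nonzero elements. By Lemma~\ref{lem:shears}, the matrices
\[
Y=[S_1,[S_2,\dots,[S_p,S]\dots]],\qquad p\ge0,\quad S_1,\dots,S_p\in\cT,
\]
span an ideal of $\A_C^*$. Its image is nonzero, so it is all of $\mathfrak{sl}_{|C|-1}(\R)$. The trace form of that algebra is nondegenerate, so some such $Y$ has $\tr(S'Y)\ne0$. If $fS\in\fL$, then $\pi_{S_1}\cdots\pi_{S_p}fY\in\fL$. Bracket twice with $\pi_{S'}S'$ and use \eqref{eq:extremal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lie}}

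By linearity, it suffices to treat monomials $q$.

{\em Item 1 for $|C|\ge3$.} Write $q=\prod_{i\in C}q_i$, where $q_i$ involves only channels with tail $i$. Fix an order on $C$ and one shear in each $\cT_i$. Start with the first of these shears, multiplied by its monomial from Lemma~\ref{lem:shears}, and visit the others in order by means of Lemma~\ref{lem:transfer}. While at the shear in $\cT_i$, multiply by $q_i$ using \eqref{eq:mult}. Finally, transfer to a prescribed $S\in\cT$. The result is $\pi'_S\,q\,S\in\fL$, where the $K$-monomial $\pi'_S$ does not depend on $q$. It follows that $\pi'_S\pi_{S'}\,q\,[S,S']\in\fL$ for $S,S'\in\cT$.

Put $\pi_C:=\prod_{S\in\cT}\pi_S\pi'_S$. Extra factors of $\pi_C$ can be absorbed in $q$. So the claim holds for all $S$ and all $[S,S']$, and these span $\A_C^*$.

{\em Item 1 for $|C|=2$.} Say $C=\{1,2\}$. Let $a$ and $b$ be the weights of channels in $K$ on the edges $12$ and $21$. The space $\A_C^*$ is spanned by $Z:=(e_1+e_2)(e_2-e_1)^\top$, and
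\[
[A_{21},A_{12}]=[A_{12},Z]=[A_{21},Z]=Z .
\]
Thus $abZ\in\fL$, and the coefficient of $Z$ may be multiplied by the weight of any channel on $12$ or $21$. Now let $\alpha$ be a channel on an edge $1l$ with $l\notin C$. By \eqref{eq:gen} and \eqref{eq:mult}, $a\rho_\alpha^pS^1_{2l}\in\fL$ for $p\ge1$. Since $\tr(ZS^1_{2l})=1$, identity \eqref{eq:extremal} gives
\[
[fZ,[abZ,a\rho_\alpha^pS^1_{2l}]]=-2a^2b\,\rho_\alpha^p f\,Z .
\]
Channels that leave $C$ from vertex $2$ are treated symmetrically. So for every $\alpha\in J_C$ and $p\ge0$, the relation $fZ\in\fL$ implies $a^2b^2\rho_\alpha^pfZ\in\fL$. Apply this once for each $\alpha\in J_C$. The claim follows with $\pi_C:=(ab)^{2|J_C|+1}$.

{\em Item 2.} Let the path be $i=h_0,h_1,\dots,h_p$. The matrix $M:=\sum_{j\in C}e_jw^\top$ lies in $\A^*_C$, and
\[
[A_{h_{p-1}h_p},M]=e_{h_{p-1}}w^\top,\qquad
[A_{h_{k-1}h_k},e_{h_k}w^\top]=e_{h_{k-1}}w^\top\quad(1\le k<p).
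\]
Start from item~1 for $M$, and bracket with $B_{\alpha_p},\dots,B_{\alpha_1}$ in turn. After the bracket with $B_{\alpha_k}$, rule \eqref{eq:mult} supplies any further power of $\rho_{\alpha_k}$. \qed

\section{Analysis of ensemble formation system}\label{sec:analysis}

\subsection{Lie extended formation systems}

We need the following standard form of Lie extension (compare~\cite{sl,lk,abs}). We include a proof because our weights are only continuous.

\begin{lemma}\label{lem:ext}
Let $A:[0,T]\to\bar L$ be continuous. Then every path $X$ with $\partial_tX=A(t)X$ is trackable.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of curves in $C(\Sigma,\R^{N\times N})$ that are uniform limits of transition matrices of \eqref{eq:sys} under piecewise constant inputs. It is preserved by uniform limits, by concatenation of transition matrices, and, since there is no drift, by rescaling of time. Let $\mathcal W$ be the set of $M$ such that the curve $e^{tsM}$, $0\le t\le1$, lies in $\mathcal P$ for each real $s$. This set is closed, is invariant under scalar multiplication, and contains every $B_\alpha$.

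For $M,M'\in\mathcal W$,
\begin{align*}
e^{M/p}e^{M'/p}&=I+(M+M')/p+O(p^{-2}),\\
e^{M/\sqrt p}e^{M'/\sqrt p}e^{-M/\sqrt p}e^{-M'/\sqrt p}&=I+[M,M']/p+O(p^{-3/2}).
\end{align*}
Each left-hand side is the endpoint of a curve in $\mathcal P$ that has duration $1/p$ and stays within $O(p^{-1/2})$ of $I$. The concatenations of $p$ copies converge uniformly to $e^{t(M+M')}$ and $e^{t[M,M']}$, respectively. The same applies to scalar multiples of $M$ and $M'$. So $\mathcal W$ is a closed Lie algebra, and it contains $\bar L$.

By concatenation, $\mathcal P$ contains the transition matrix of every piecewise constant function with values in $\bar L$. By Gronwall's inequality, it then contains that of $A$.
\end{proof}

\subsection{Linear span of control vector fields}

The main step is the following.

\begin{proposition}\label{prop:lift}
Assume {\rm(a)} and {\rm(b)}. Let $X$ be an admissible path, and let $Y$ be a path such that
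\begin{equation}\label{eq:tau}
\tau_C(X_\sigma(t),Y_\sigma(t))=0\quad\text{for all $t$ and all simplex sinks $(\sigma,C)$}.
\end{equation}
Then there is a continuous $A:[0,T]\to\fL$ with $A(t)X(t)=Y(t)$ for all $t$.
\end{proposition}

The proof uses two lemmas. The first is pointwise, and its case $|C|>n+1$ is \cite[Proposition~5.2]{chen}.

\begin{lemma}\label{lem:rank}
Let $X$ be nondegenerate on $C$, and let $Y\in P$. If $|C|>n+1$, there is an $M\in\A_C^*$ with $(MX)_C=Y_C$. If $|C|=n+1$, such an $M$ exists if and only if $\tau_C(X,Y)=0$.
\end{lemma}

\begin{proof}
Identify $M$ with its $C\times C$ block. We must solve $M[\1,X_C]=[0,Y_C]$ with $\tr M=0$. The first equation has a solution $M_0$, because $[\1,X_C]$ has full column rank. If $|C|=n+1$, this solution is unique and has trace $\tau_C(X,Y)$. Otherwise, choose a unit vector $y$ with $y^\top[\1,X_C]=0$, and take $M=M_0-(\tr M_0)yy^\top$.
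\end{proof}

For a set $K$ of channels, let $\Omega_K:=\{\sigma\mid K(\sigma)=K\}$. Suppose that (a) holds and that $\Omega_K\ne\emptyset$. For each vertex $i$ outside the sinks of $G(K)$, choose a sink $C(i)$ that can be reached from $i$. Define
\begin{equation}\label{eq:WK}
W_K:=\bigoplus_{C}\A_C^*\ \oplus\ \bigoplus_i\bigl\{e_iw^\top\mid w\in\R_0^{C(i)}\bigr\},
\end{equation}
where $C$ runs over the sinks of $G(K)$ and $i$ over the remaining vertices. Different summands occupy different rows.

\begin{lemma}\label{lem:interp}
Assume {\rm(a)} and {\rm(b)}. Let $F\subseteq\Sigma$ be closed, and let $M:[0,T]\times F\to W_K$ be continuous and zero for $\sigma\notin\Omega_K$. Then there is a continuous $\tilde M:[0,T]\to\fL$ such that $\tilde M(t)$ agrees with $M(t,\cdot)$ on $F$.
\end{lemma}

\begin{proof}
Expand $M$ in a basis adapted to \eqref{eq:WK}. We may then assume that $M=fM_0$, where $f$ is scalar and zero for $\sigma\notin\Omega_K$, and $M_0$ is a constant matrix in one summand. Theorem~\ref{thm:lie} provides a sink $C$ of $G(K)$, a set of channels $J\supseteq J_C$, and a nonconstant monomial $\pi$ on $\R^J$ in the variables indexed by $J\cap K$. With $\rho_J:=(\rho_\alpha)_{\alpha\in J}$, they satisfy
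\begin{equation}\label{eq:poly}
\pi(\rho_J)\,q(\rho_J)\,M_0\in\fL\quad\text{for all polynomials }q.
\end{equation}

Let $\sigma\in\Omega_K$. Then $\pi(\rho_J(\sigma))\ne0$. Suppose that $\rho_J(\sigma')=\rho_J(\sigma)$ for some $\sigma'\in\Sigma$. Then $\rho^C(\sigma')=\rho^C(\sigma)$, so $C$ is also a sink of $G_{\sigma'}$, and (b) gives $\sigma'=\sigma$.

These two facts show that the rules
\[
g(t,\rho_J(\sigma)):=f(t,\sigma)\quad(\sigma\in F),\qquad g(t,y):=0\quad(\pi(y)=0)
\]
are unambiguous and consistent with each other. The function $g$ is continuous on $[0,T]\times\rho_J(F)$, since a continuous surjection between compact metric spaces is a quotient map. It is therefore continuous on the union of the two closed sets where it is defined. Extend it continuously to $[0,T]\times\R^J$.

Consider the locally compact space $\rho_J(\Sigma)\setminus\{\pi=0\}$. The functions $\pi q$ form an algebra of functions on it that vanish at infinity. This algebra separates points and has no common zero. By the Stone--Weierstrass theorem, each $g(t,\cdot)$ is a uniform limit of such functions on $\rho_J(\Sigma)$. By \eqref{eq:poly}, $\tilde M(t):=g(t,\rho_J)M_0$ lies in $\fL$. It is continuous in $t$ because $g$ is uniformly continuous on compact sets.
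\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Let $(\sigma,C)$ be a simplex sink. For $A\in\bar L$, the rows of $A(\sigma)$ indexed by $C$ are supported on $C$. So taking the $C\times C$ block of $A(\sigma)$ is a Lie algebra homomorphism, and $\tau_C(X_\sigma,A(\sigma)X_\sigma)$ is the trace of that block. This trace vanishes for $A\in\fL$. Hence \eqref{eq:tau} is preserved if we replace $Y$ by $Y-AX$ with $A(t)\in\fL$.

The sets $\Sigma_p:=\{\sigma\mid |K(\sigma)|\le p\}$ are closed, with $\Sigma_{-1}=\emptyset$ and $\Sigma_m=\Sigma$. By induction on $p$ and the replacement just described, it suffices to prove the following claim: if $Y$ vanishes on $\Sigma_{p-1}$, then $AX=Y$ on $\Sigma_p$ for some continuous $A:[0,T]\to\fL$.

Fix $K$ with $|K|=p$ and $\Omega_K\ne\emptyset$. The set $F_K:=\{\sigma\mid K(\sigma)\subseteq K\}$ is closed, and $F_K\setminus\Omega_K\subseteq\Sigma_{p-1}$. Let $\sigma\in F_K$, and let $C$ be a sink of $G(K)$. Then $C$ is absorbing in $G_\sigma$, so $X_\sigma(t)$ is nondegenerate on $C$. In particular, the vectors $X_\sigma(t)^\top w$ with $w\in\R_0^C$ fill $\R^n$. If $|C|=n+1$, then (a) implies that $C$ is a sink of $G_\sigma$.

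By these remarks and Lemma~\ref{lem:rank}, the image of the linear map
\[
W_K\to P,\qquad M\mapsto MX_\sigma(t),
\]
is cut out by the equations $\tau_C(X_\sigma(t),\cdot)=0$, one for each sink of $G(K)$ with $n+1$ vertices. These equations are nontrivial and involve disjoint sets of rows. So the map has constant rank on $[0,T]\times F_K$, and its Moore--Penrose inverse is continuous there. By \eqref{eq:tau}, the image contains $Y_\sigma(t)$. Applying the inverse to $Y_\sigma(t)$ gives a continuous $M_K:[0,T]\times F_K\to W_K$ with $M_KX=Y$. It vanishes wherever $Y$ does, and in particular on $F_K\setminus\Omega_K$.

The set $\Omega_K$ is relatively open in $\Sigma_p$. So the extension of $M_K$ by zero is continuous on the union $\Sigma_p$ of the closed sets $F_K$ and $\Sigma_p\setminus\Omega_K$. Lemma~\ref{lem:interp}, with $F=\Sigma_p$, gives $\tilde M_K:[0,T]\to\fL$. The sum of the $\tilde M_K$ over all such $K$ proves the claim.
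\end{proof}

\subsection{Proofs of the controllability results}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
{\em Necessity.} By Lemma~\ref{lem:inv}, every trajectory starting at $\hat X(0)$ satisfies \eqref{eq:law} with $U(t)=\int_0^tu$. For fixed $t$, the possible right-hand sides form a finite-dimensional space of functions on the set of simplex sinks. Such a space is closed under pointwise limits.

{\em Sufficiency.} We may take $U(t)$ in the span of the signatures of the simplex sinks. It is then determined linearly by finitely many of the left-hand sides of \eqref{eq:law}, so it is continuous.

We first smooth the target in time while keeping \eqref{eq:law}. For a continuous function $f$ of $(t,\sigma)$, put
\[
f^\delta(t,\sigma):=\frac1\delta\int_{t-\delta}^tf(\max\{s,0\},\sigma)\,ds .
\]
This function has a continuous time derivative, agrees with $f$ at $t=0$, and tends uniformly to $f$ as $\delta\to0$.

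For $|C|=n+1$, let $\Gamma_C$ be the set of $\sigma$ for which $C$ is a sink of $G_\sigma$. By (a), this is also the set where $C$ is absorbing, so it is compact. If $C'\ne C$ has $n+1$ vertices and meets $C$, then $\Gamma_C$ and $\Gamma_{C'}$ are disjoint. Choose a continuous $\chi_C:\Sigma\to[0,1]$ that equals $1$ on $\Gamma_C$ and $0$ on all these $\Gamma_{C'}$. Take its support so small that $\hat X_\sigma(t)$ is nondegenerate on $C$ for all $t$ and all $\sigma$ in the support. On this support, for small $\delta$, define
\[
\eta_C:=\bigl(\log\vol_C(\hat X)\bigr)^\delta-\log\vol_C(\hat X^\delta).
\]
Then $\eta_C$ vanishes at $t=0$ and tends uniformly to $0$ with $\delta$. Extend $\chi_C\eta_C$ by zero. Let $X$ be obtained from $\hat X^\delta$ by multiplying row $i$ by $\exp\bigl(\frac1n\sum_{C\ni i}\chi_C\eta_C\bigr)$.

The path $X$ starts at $\hat X(0)$, has a continuous time derivative, and tends uniformly to $\hat X$ as $\delta\to0$. By Remark~\ref{rmk:open}, it is admissible for small $\delta$. For $\sigma\in\Gamma_C$, all rows in $C$ were multiplied by $e^{\eta_C/n}$, so $\log\vol_C(X)=(\log\vol_C(\hat X))^\delta$ there. Thus $X$ satisfies \eqref{eq:law} with $U^\delta$ in place of $U$. It remains to show that $X$ is trackable.

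Put $u:=\dot U^\delta$ and $Y:=\partial_tX-\sum_\alpha u_\alpha B_\alpha X$. Differentiating \eqref{eq:law}, we find at each simplex sink that
\[
\tau_C(X_\sigma,Y_\sigma)=-\langle u,\rho^C(\sigma)\rangle+\langle u,\rho^C(\sigma)\rangle=0 .
\]
Proposition~\ref{prop:lift} gives a continuous $A:[0,T]\to\fL$ with $\partial_tX=(A+\sum_\alpha u_\alpha B_\alpha)X$. By Lemma~\ref{lem:ext}, $X$ is trackable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (a) fails, there is no admissible path. Assume (a), and fix $X^0\in P$ in which any $n+1$ agents are affinely independent. The constant path $X^0$ is admissible.

If (b) and (c) hold, then \eqref{eq:law} can be solved for every left-hand side. By Theorem~\ref{thm:track}, all admissible paths are trackable.

Suppose that (b) fails for $\sigma$, $\sigma'$ and $C$. By Lemma~\ref{lem:inv}, every trajectory starting at $X^0$ has $X_{\sigma,C}=X_{\sigma',C}$. The path \eqref{eq:transl} with $\varphi(\sigma)\ne\varphi(\sigma')$ is then admissible and not trackable.

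Finally, suppose that (b) holds and (c) fails. There is a finite relation $\sum_k\lambda_k\rho^{C_k}(\sigma_k)=0$ among distinct simplex sinks, with $\lambda_1\ne0$. Choose a continuous $\varphi$ that equals $1$ at $\sigma_1$ and $0$ at each $\sigma_k\ne\sigma_1$. Let $\hat X_\sigma(t)$ be $X^0$ with its rows in $C_1$ multiplied by $1+\delta t\varphi(\sigma)$. This path is admissible for small $\delta>0$. The other sinks of $G_{\sigma_1}$ are disjoint from $C_1$, so for $t>0$,
\[
\sum_k\lambda_k\log\frac{\vol_{C_k}(\hat X_{\sigma_k}(t))}{\vol_{C_k}(X^0)}=\lambda_1n\log(1+\delta t)\ne0 .
\]
Hence \eqref{eq:law} fails, and $\hat X$ is not trackable.
\end{proof}

\section{Conclusions}

For ensembles in which each input acts on one edge through a continuous weight, approximate path-controllability along admissible targets is decided by the sizes and signatures of the sinks. This holds even when the digraph changes with the parameter. The proof transports weights through a sink by means of shear matrices, and then lifts velocities exactly, one pattern of nonzero weights at a time.

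We have not treated inputs that act on several edges at once, and we have not described the trackable paths when condition (b) fails. Our construction also gives no estimate for the size of the inputs in terms of the tolerance.

\end{document}
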